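# The exact order of polyhedral volume approximation for the cone of autocorrelation vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gourion and Seeger estimate the volumetric modulus of the autocorrelation cone $C_{d+1}$, $d\ge2$, by retaining only the constraints indexed by a regular mesh. We show that no choice of linear constraints improves the order of their error. For $N\ge d$, every cone that contains $C_{d+1}$ and is defined by at most $N$ half-spaces overestimates the modulus by a factor of at least $\exp(c\,d^3/N^2)$. The regular mesh attains this bound, up to the value of the absolute constant $c$. Without the containment hypothesis, the relative volume of the symmetric difference is still at least $c\min\{1,d^3/N^2\}$. Hence, for $\varepsilon$ below an absolute threshold, the number of half-spaces needed to bring this relative volume down to $\varepsilon$ is of exact order $d^{3/2}\varepsilon^{-1/2}$.

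## 1 Introduction

Many convex cones met in applications are described by infinitely many linear inequalities. Throughout this paper, $d\ge2$, $n=d+1$, and

$$C=C_{d+1}=\Big\{x\in\mathbb R^{n}:\ x_0+2\sum_{k=1}^d x_k\cos kw\ge0\ \text{ for all } w\in[0,\pi]\Big\}$$

is the cone of autocorrelation vectors (cf. [1]). The volumetric modulus of a measurable cone $K$ is

$$\varrho(K)=\frac{\operatorname{vol}_n(K\cap\mathbb B_n)}{\frac12\operatorname{vol}_n(\mathbb B_n)}=2\gamma(K),$$

where $\mathbb B_n$ is the unit ball and $\gamma$ is the standard Gaussian measure, with density $\varphi$.

Gourion and Seeger [9, Section 8] single out $C$ as a cone that resists their general methods for computing $\varrho$. They find circular approximations too crude, and replace $C$ by the polyhedral cone $P_N^{\rm reg}$ obtained by keeping the frequencies $w=i\pi/N$, $0\le i\le N$. They report numerical values for $d\le4$ and announce convergence as $N\to\infty$, without a rate. How large is the error, and can better inequalities reduce it?

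**Definition 1.1.** Let $\mathcal P_N$ be the family of intersections of at most $N$ closed homogeneous half-spaces of $\mathbb R^n$. The *relative error* of $P\in\mathcal P_N$ is

$$\operatorname{err}(P)=\varrho(P\,\triangle\,C)/\varrho(C).$$

The half-spaces are arbitrary and need not come from frequencies. Note that $P_N^{\rm reg}\in\mathcal P_{N+1}$.

**Theorem 1.2.** *There are absolute constants $c,c'>0$ such that, for all $N\ge d\ge2$:*

*(a) every $P\in\mathcal P_N$ containing $C$ satisfies $\varrho(P)\ge\exp(c\,d^3/N^2)\,\varrho(C)$;*

*(b) $\varrho(P_N^{\rm reg})\le\exp(c'd^3/N^2)\,\varrho(C)$.*

In particular, an outer approximation with a fixed number of constraints per dimension is wrong by a factor exponential in $d$. The next result drops the containment hypothesis.

**Theorem 1.3.** *There is an absolute constant $c>0$ such that, for all $d\ge2$, $N\ge1$ and $P\in\mathcal P_N$,*

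$$\operatorname{err}(P)\ge c\min\{1,d^3/N^2\}.$$

**Corollary 1.4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For $d\ge2$ and $0<\varepsilon\le\varepsilon_0$, the least $N$ for which some $P\in\mathcal P_N$ has $\operatorname{err}(P)\le\varepsilon$ lies between two absolute multiples of $d^{3/2}\varepsilon^{-1/2}$. The same holds if one requires $P\supset C$, or $P\subset C$.*

The lower bounds are the contribution of this paper. We know of no earlier bound of this order that is uniform in $d$, even for the regular mesh. Classical asymptotic formulas for volume approximation, such as those of Gruber [10], concern a fixed smooth body with positive curvature. Ergür [7] bounds from below the number of facets needed for the cone of nonnegative forms, but he measures the error by inclusions and lets the number of variables grow. De, Nadimpalli and Servedio [5] prove lower bounds for the absolute Gaussian error, whereas $\gamma(C)$ is exponentially small. For Gaussian stationary processes with compact spectrum and positive spectral density at the origin, Feldheim, Feldheim and Mukherjee [8, Theorem 5] prove that sampled persistence exponents converge to the continuous one. Their theorem gives no rate.

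Both lower bounds compare two quantities. Under a suitable normalization, the boundary of $C$ has mass of order $d$. A single hyperplane can follow that boundary to within a small depth $t$ only on a set of mass $O(\sqrt t)$. Thus $N$ hyperplanes leave a gap of depth about $(d/N)^2$. Gaussian boundary integrals have been used to study convex sets and their facets in [12] and [5]. The main work here is to obtain estimates relative to $\gamma(C)$ that hold for every hyperplane.

## 2 Preliminaries

We write $\alpha\lesssim\beta$ if $\alpha$ is at most an absolute constant times $\beta$, and $\alpha\asymp\beta$ if this holds in both directions. A vector $x\in\mathbb R^n$ is identified with the cosine polynomial

$$x(w)=\langle a(w),x\rangle,\qquad a(w)=d^{-1/2}(1,2\cos w,\dots,2\cos dw).$$

Thus $C$ consists of the nonnegative polynomials. The constant polynomial is $\mathbf 1=(\sqrt d,0,\dots,0)$. If a bar denotes the mean over a period, then

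$$\langle x,v\rangle=\tfrac d2\big(\overline{xv}+\bar x\,\bar v\big).\tag{1}$$

It follows that $\|x\|^2\asymp d\,\overline{x^2}$. It also follows that $|\langle x,v\rangle|\le\langle x,u\rangle$ whenever $x\in C$ and $|v|\le u$ pointwise. Put

$$q(s)=\big(1+d\operatorname{dist}(s,2\pi\mathbb Z)\big)^{-2},\qquad\text{so that}\quad q(s)q(s')\le q(s+s').\tag{2}$$

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $V(s)=\sum_k\chi(k/d)e^{iks}$. This kernel reproduces our polynomials, and Poisson summation bounds it:

$$x(s)=\overline{x\,V(s-\cdot)},\qquad |V^{(i)}|\lesssim d^{\,i+1}q^4\quad(i=0,1,2).\tag{3}$$

**Lemma 2.1.** *There is a diagonal matrix $J$, with diagonal entries in $(0,4]$, such that the polynomials $u_w=Ja(w)$ satisfy $u_w(s)\asymp q(s-w)$ for $s,w\in[0,\pi]$. Moreover, for $x\in C$ and real $s,w$ with $|s-w|\le2/d$:*

*(a) $0\le(Jx)(w)=\langle x,u_w\rangle\asymp(Jx)(s)$;*

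*(b) $|x(s)|+d^{-2}|x''(s)|\lesssim(Jx)(w)$;*

*(c) $x'(w)^2\lesssim d^2\,x(w)\,(Jx)(w)$.*

*Part (b) also holds for $x\in P_N^{\rm reg}$ if $N\ge2d$.*

*Proof.* Let

$$\Phi(s)=\Big(\frac{\sin(ns/2)}{n\sin(s/2)}\Big)^2,\qquad Q(s)=\Phi\big(s-\tfrac{\pi}{2n}\big)+\Phi\big(s+\tfrac{\pi}{2n}\big).$$

The usual bound on the Fejér kernel gives $Q\lesssim q$. The two squared sines in the numerators add up to $1$, so $Q\gtrsim q$. The Fourier coefficients of $Q$ are

$$\hat Q_k=\tfrac2n\big(1-\tfrac{|k|}n\big)\cos\tfrac{k\pi}{2n},\qquad|k|\le d.$$

Take $J=d\operatorname{diag}(2\hat Q_0,\hat Q_1,\dots,\hat Q_d)$. Then $u_w(s)=Q(s-w)+Q(s+w)$. This gives the first assertion and, by (1), part (a).

By (3), the left-hand side of (b) is at most a constant times

$$d\,\overline{x\,Q(\cdot-w)}=\tfrac d2\,\overline{xu_w}\le\langle x,u_w\rangle .$$

Every mean used here, including $\bar x$, is that of a trigonometric polynomial of degree at most $3d$. If $N\ge2d$, it equals the average over the $2N$ points $i\pi/N$ of a period. So nonnegativity of $x$ at these points is enough.

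For (c) we may assume $x(w)>0$. Let $M\asymp(Jx)(w)$ be the bound in (b), and put $h=\sqrt{x(w)/M}\le1$. Taylor's formula at $w\pm h/d$ gives $h|x'(w)|/d\le x(w)+Mh^2/2$, which proves (c). ∎

We now recall two facts on log-concave distributions. The density of a surjective linear image always means the version obtained by integrating over the fibers. This version is log-concave by Prékopa's theorem.

**Proposition 2.2** (cf. [3] and [11, Theorem 2]).

*(a) A standard Gaussian vector conditioned on a convex set of positive measure has covariance matrix at most the identity.*

*(b) There is an absolute $\kappa>0$ such that every log-concave density $g$ on $\mathbb R^k$, $k\le3$, with mean $\xi_0$ and covariance $\Sigma$, satisfies*

$$g(\xi)\lesssim(\det\Sigma)^{-1/2}\exp\big(-\kappa\|\Sigma^{-1/2}(\xi-\xi_0)\|\big)\quad\text{for all }\xi .$$

The next lemma turns monotonicity in one direction into a bound on small probabilities.

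**Lemma 2.3.** *Let $X$ have density proportional to $\psi(x)e^{-\|x\|^2/2}$ on a subspace $W$. Let $v\in W$ satisfy $\psi(x+hv)\ge\psi(x)$ for all $x\in W$ and $h\ge0$. If $f$ is continuous and $f(x+hv)\ge f(x)+h$ for all such $x,h$, then*

$$\mathbb P[r<f(X)\le r+h]\le h\,\mathbb E\langle X,v\rangle_+\qquad(r\in\mathbb R,\ h>0).\tag{4}$$

*Consequently, for every linear function $L$ and every $r\in\mathbb R$,*

$$|L(v)|\le4\,\mathbb E|L(X)-r|\;\mathbb E\langle X,v\rangle_+.\tag{5}$$

*Proof.* The set $\{f>r+h\}$ contains $\{f>r\}+hv$. Therefore

$$\mathbb P[f(X)>r+h]\ge\mathbb E\big[1_{\{f(X)>r\}}e^{-h\langle X,v\rangle-h^2\|v\|^2/2}\big]\ge\mathbb P[f(X)>r]-h\,\mathbb E\langle X,v\rangle_+-\tfrac{h^2}2\|v\|^2 .$$

Cutting $(r,r+h]$ into many short intervals removes the quadratic term and gives (4). If $L(v)\ne0$, take $f=L/L(v)$. A real random variable with density at most $M$ has mean distance at least $1/(4M)$ from any point, and (5) follows. ∎

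## 3 Regular mesh method

The upper bound combines two known ideas. One is the second-order estimate between mesh points, which goes back to Ehlich and Zeller [6]. The other is to map a cubature cone into the cone of nonnegative polynomials by a positive kernel, as Cristancho and Velasco do in [4].

**Proposition 3.1.** *Let $N\ge2d$. There is $\lambda\asymp d^2/N^2$ such that the matrix $M=\mathrm{Id}+\lambda J$ satisfies*

$$M(P_N^{\rm reg})\subset C\subset P_N^{\rm reg},\qquad\varrho\big(M(P_N^{\rm reg})\big)\ge(1+4\lambda)^{-n}\varrho(P_N^{\rm reg}).$$

*Proof.* Let $x\in P_N^{\rm reg}$ and $w\in[0,\pi]$. Compare $x$ with its linear interpolant on the mesh interval containing $w$. By Lemma 2.1(b),

$$x(w)\ge-\frac{\pi^2}{8N^2}\max_{|s-w|\le\pi/N}|x''(s)|\ge-\lambda\,(Jx)(w).$$

Hence $Mx\in C$. The map $M/(1+4\lambda)$ sends $\mathbb B_n$ into itself and has determinant at least $(1+4\lambda)^{-n}$. This gives the volume inequality. ∎

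*Proof of Theorem 1.2(b).* For $N\ge2d$, apply Proposition 3.1. For $d\le N<2d$, it suffices to show that $\varrho(C)\ge e^{-O(d)}$, a bound analogous to that of [2] for the cardinal sine process.

The cone $P_{2d}^{\rm reg}$ contains $\mathbf 1+S$, where $S=\{x:|x(i\pi/2d)|\le1,\ 0\le i\le2d\}$. Since $\|a(w)\|^2\le5$, Šidák's inequality [14] gives $\gamma(S)\ge e^{-O(d)}$. The symmetry of $S$ gives $\gamma(\mathbf 1+S)\ge e^{-d/2}\gamma(S)$. Proposition 3.1 with $N=2d$ transfers this bound to $C$. ∎

## 4 Boundary measure technique

A vector $\ell$ is *carried by* a set $S\subset[0,\pi]$ if $\ell=\int a\,d\mu$ for a probability measure $\mu$ on $S$. The dual cone of $C$ is generated by the vectors $a(w)$. So each of its nonzero elements, once normalized by $\langle\ell,\mathbf 1\rangle=1$, is carried by $[0,\pi]$.

**Definition 4.1.** For $0\le t\le1$, a closed convex set $K$ is *$t$-admissible* if $C\subset K\subset C-t\mathbf 1$.

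Given such a set, let $X$ be a standard Gaussian vector conditioned on $K$, and put $y=\mathbb EX+t\mathbf 1\in C$. Since $K+C\subset K$, Lemma 2.3 applies to every $v\in C$. Moreover,

$$\mathbb E\langle X,v\rangle_+\le\mathbb E\langle X+t\mathbf 1,v\rangle=\langle y,v\rangle\qquad(v\in C).\tag{6}$$

Almost every $x\in\partial K$ is *smooth*, meaning that it has a unique supporting hyperplane. Its inner normal lies in the dual cone of $C$. We denote this normal by $\ell_x$, with the normalization $\langle\ell_x,\mathbf 1\rangle=1$. Define a measure on $\partial K$ by

$$d\sigma(x)=\frac{\varphi(x)}{\gamma(K)\,\|\ell_x\|}\,d\operatorname{vol}_{n-1}(x).$$

For every affine vector field $Z$, the divergence theorem gives

$$\int\langle\ell_x,Z(x)\rangle\,d\sigma(x)=\mathbb E\big[\langle X,Z(X)\rangle-\operatorname{div}Z\big].\tag{7}$$

Finally, put

$$H(x)=\langle\ell_x,J(x+t\mathbf 1)\rangle+\langle\ell_x,Jy\rangle .$$

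Both terms are nonnegative by Lemma 2.1(a).

**Proposition 4.2.** *There are absolute constants $t_0,\eta\in(0,1)$ and $A,c_0,d_0>0$ with the following properties. Let $K$ be $t$-admissible with $t\le t_0$. Put $T=[\eta,\pi-\eta]$ and $T^c=[0,\pi]\setminus T$. Let $\Gamma$ be the set of smooth points $x\in\partial K$ such that $H(x)\le A$ and $\ell_x$ is not carried by $T^c$. Then:*

*(a) $\langle\ell,y\rangle\langle\ell,Jy\rangle\gtrsim1$ for every $\ell$ carried by $[0,\pi]$;*

*(b) $\sigma(\partial K)\asymp d$;*

*(c) $\sigma(\Gamma)\ge c_0d$, provided that $d\ge d_0$ or $t=0$.*

*Proof.* Since $0\in K$, one has $\langle\ell_x,x\rangle\le0$. So (7) with $Z(x)=x$ gives $\mathbb E\|X\|^2\le n$. In particular, $\|y\|\lesssim\sqrt d$ and $\bar y\lesssim1$.

Apply (5) and (6) with $v=u_w$, $L(x)=x(w)$ and $r=-t$. This gives

$$1\lesssim u_w(w)\le4\,y(w)\,(Jy)(w).$$

Part (a) follows by the Cauchy–Schwarz inequality. Taking $\mu$ uniform in (a) yields $\bar y\gtrsim1$. The choice $Z=\mathbf 1$ in (7) gives $\sigma(\partial K)=d(\bar y-t)$, which proves (b) for small $t_0$.

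Suppose that $d\ge1/\eta$, and let $v=d\int_{T^c}u_w\,dw$. With constants independent of $\eta$, one has $0\le v\lesssim1$, $\bar v\lesssim\eta$, and $v\gtrsim1$ on $T^c$. Hence $\|v\|^2\lesssim\eta d$. Formula (7) with $Z=v$ gives

$$\sigma\{x:\ell_x\text{ is carried by }T^c\}\lesssim\langle\mathbb EX,v\rangle\lesssim\sqrt\eta\,d .$$

Fix $\eta$ so that this measure is at most $\sigma(\partial K)/2$, and set $d_0=1/\eta$. For $d\ge d_0$, the points whose normal is not carried by $T^c$ then have measure $\gtrsim d$.

The same holds when $t=0$ and $d<d_0$. Indeed, $K=C$ in that case, and the boundary points close to the polynomial $\cos^2w$ are positive on $T^c$. Their normals cannot be carried by $T^c$. These points have positive measure, and only finitely many $d$ are involved.

Lastly, (7) with $Z(x)=J(x+t\mathbf 1+y)$ gives $\int H\,d\sigma\lesssim d$. Markov's inequality proves (c) for large $A$. ∎

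The constants $\eta$ and $A$ are now fixed. We shall need polynomials that peak at a given point $w\in T$. Let $m$ be the largest odd integer with $8(m-1)\le d-2$, so that $m\asymp d$. The function $R(z)=\sin(m\arcsin z)/(mz)$ is a polynomial of degree $m-1$. It satisfies $R(0)=1$ and $|R(z)|\le\min\{1,1/(m|z|)\}$ on $[-1,1]$. Put

$$z_w(s)=d(\cos s-\cos w),\qquad b_w=R\big(z_w/2d\big)^8,\qquad v_w^\pm=b_w(1\mp z_w)^2 .$$

The degree of $b_w$ is at most $d-2$. For $s\in[0,\pi]$ one has $|z_w(s)|\asymp d|s-w|$, and hence

$$0\le b_w\le1=b_w(w),\qquad|b_w(s)z_w(s)^i|\lesssim q(s-w)^3\quad(i=0,1,2).\tag{8}$$

Also $v_w^\pm\in C$, $v_w^\pm(w)=1$ and $(v_w^\pm)'(w)=\pm2d\sin w$. By Bernstein's inequality for the first two derivatives, there is an absolute $r_0\in(0,1]$ such that

$$b_w\ge\tfrac12,\qquad v_w^\pm\ge\tfrac12,\qquad\pm(v_w^\pm)'\gtrsim d\qquad\text{on }\ I(w)=[w-r_0/d,\ w+r_0/d].\tag{9}$$

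**Lemma 4.3.** *Let $K$ be $t$-admissible, let $\mu$ be a probability measure on $T$, and let $\ell=\int a\,d\mu$. Let $w\in T$ satisfy $p=\mu(I(w))>0$. Define*

$$L_1(x)=\langle\ell,x\rangle,\qquad L_2(x)=\frac1d\int_{I(w)}x'\,d\mu .$$

*Then both eigenvalues of the covariance matrix of $(L_1(X),L_2(X))$ are $\gtrsim p^4\langle\ell,Jy\rangle^{-2}$.*

*Proof.* By (9), $L_1(v_w^\pm)\gtrsim p$ and $\pm L_2(v_w^\pm)\gtrsim p$. Given $L=\alpha L_1+\beta L_2$, one of the two vectors $v=v_w^\pm$ therefore satisfies $|L(v)|\gtrsim p(|\alpha|+|\beta|)$. By (8) and Lemma 2.1(a),

$$\langle y,v\rangle\lesssim(Jy)(w)\lesssim p^{-1}\langle\ell,Jy\rangle .$$

Apply (5) and (6) with $r=\mathbb EL(X)$. ∎

## 5 Outer polyhedral approximations

The next lemma bounds the boundary mass carried by one constraint. The bound does not depend on how the constraint is spread over the frequencies.

**Lemma 5.1.** *There is an absolute $t_1\in(0,t_0]$ with the following property. Let $K$ be $t$-admissible with $t\le t_1$. Let $\ell$ be carried by $T$, and suppose that $\langle\ell,\cdot\rangle\ge0$ on $K$. Then*

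$$\sigma(\Gamma\cap\ell^\perp)\lesssim\sqrt t .$$

*Proof.* We may assume that $\Gamma\cap\ell^\perp$ is nonempty. On this set $\ell_x=\ell$, so $\langle\ell,Jy\rangle\le A$. Write $\ell=\int a\,d\mu$ with $\mu$ a probability measure on $T$, and choose $w\in T$ maximizing $p=\mu(I(w))$. Let $L_1,L_2$ be as in Lemma 4.3. Denote by $g$ and $\Sigma$ the density and covariance matrix of $(L_1(X),L_2(X))$.

We first bound $g$ on the line $\{0\}\times\mathbb R$. Lemma 4.3 gives $\det\Sigma\gtrsim p^8$. For small $t_1$, Proposition 4.2(a) gives

$$\mathbb EL_1(X)=\langle\ell,y\rangle-t\gtrsim1 .$$

The maximality of $p$ implies $\int q(s-s')\,d\mu(s)\lesssim p$ for all $s'$. By (3) and the Cauchy–Schwarz inequality, $x(s)^2\lesssim d\,\overline{x^2q(s-\cdot)}$ for every $x\in\mathbb R^n$. Hence

$$\langle\ell,x\rangle^2\le\int x^2\,d\mu\lesssim p\,\|x\|^2 .$$

Proposition 2.2(a) now gives $\Sigma_{11}\le\|\ell\|^2\lesssim p$. By Proposition 2.2(b), there is an absolute $\kappa'>0$ such that

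$$g(0,r)\lesssim p^{-4}\exp(-\kappa'/\sqrt p)\lesssim1\qquad\text{for all }r.\tag{10}$$

Now let $x\in\Gamma\cap\ell^\perp$ and $\tilde x=x+t\mathbf 1\in C$. Then $\int\tilde x\,d\mu=t$ and $\int J\tilde x\,d\mu\le A$. By Lemma 2.1(c),

$$|L_2(x)|\lesssim\int\sqrt{\tilde x\cdot J\tilde x}\;d\mu\le\sqrt{tA}.$$

So $\sigma(\Gamma\cap\ell^\perp)$ is at most the integral of $g(0,r)$ over an interval of length $O(\sqrt t)$. The lemma follows from (10). ∎

*Proof of Theorem 1.2(a) for $d\ge d_0$.* Since $P\supset C$, each normalized constraint of $P$ has the form $\int x\,d\mu\ge0$. Replace it by the two constraints obtained by restricting $\mu$ to $T$ and to $T^c$. The resulting cone lies between $C$ and $P$. We may therefore assume that $P$ has at most $N$ normals carried by $T$, and that its other normals are carried by $T^c$.

The sets $K_t=P\cap(C-t\mathbf 1)$ are $t$-admissible. Let $\sigma_t$ and $\Gamma_t$ be the associated objects, and put

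$$D_t=P\cap(\partial C-t\mathbf 1)\subset\partial K_t.$$

A point of $\Gamma_t\setminus D_t$ lies on a constraint hyperplane whose normal is carried by $T$. Proposition 4.2(c) and Lemma 5.1 give

$$\sigma_t(D_t)\ge c_0d-O(N\sqrt t)\ge c_0d/2\qquad\text{for }0\le t\le t_*=c_1d^2/N^2,$$

where $c_1\in(0,t_1]$ is a small absolute constant.

The map $(x,t)\mapsto x-t\mathbf 1$ is a bijection from $\partial C\times(0,\infty)$ onto $\mathbb R^n\setminus C$, with Jacobian $1/\|\ell_x\|$. At a smooth point of $K_t$ in $D_t$, the normals of $K_t$ and $C-t\mathbf 1$ agree. The area formula therefore gives

$$\gamma(K_t)=\gamma(C)+\int_0^t\gamma(K_h)\,\sigma_h(D_h)\,dh .$$

Consequently,

$$\log\frac{\varrho(P)}{\varrho(C)}\ge\log\frac{\gamma(K_{t_*})}{\gamma(C)}=\int_0^{t_*}\sigma_t(D_t)\,dt\ge\frac{c_0c_1}2\cdot\frac{d^3}{N^2}.\qquad∎$$

The finitely many remaining values of $d$ are treated at the end of the next section.

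## 6 Approximations without containment

We must now allow normals outside the dual cone. In this section $K=C$ and $t=0$. A boundary point of $C$ is smooth exactly when it has a single zero $w(x)$ in $[0,\pi]$, and then $\ell_x=a(w(x))$. For $x\in\Gamma$ one has $w(x)\in T$.

Partition $T$ into consecutive intervals $I_j$ of a common length between $r_0/(2d)$ and $r_0/d$, with midpoints $w_j$. Put

$$b_j=b_{w_j},\qquad\omega_j=q(\cdot-w_j)^3,\qquad\Gamma_j=\{x\in\Gamma:w(x)\in I_j\}.$$

From now on, the indices $j,k$ range only over those for which $\Gamma_j,\Gamma_k$ are nonempty. There are $O(d)$ such indices. The condition $H\le A$ and Lemma 2.1 give

$$(Jy)(w)\lesssim1,\qquad(Jx)(w)\lesssim1,\qquad|x''(w)|\lesssim d^2\qquad(w\in I_j,\ x\in\Gamma_j).\tag{11}$$

We measure the size of a vector $\ell$ near $w_j$ by the norm

$$[\ell]_j=\max\{\langle\ell,v\rangle:\ v\in\mathbb R^n,\ |v|\le\omega_j\text{ on }[0,\pi]\}.$$

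The following lemma says that these local sizes contribute to the variance as if they were independent.

**Lemma 6.1.** *For every $\ell\in\mathbb R^n$, one has $\sum_j[\ell]_j^2\lesssim\operatorname{Var}\langle\ell,X\rangle$.*

*Proof.* The argument is of Cramér–Rao type. Let $\theta_j(x)$ be the number $\min_{[0,\pi]}x/\omega_j$, truncated to the interval $[0,1]$. This function is Lipschitz and vanishes outside $C$. Also let $f_j(x)=\min_{[0,\pi]}x/u_{w_j}$. By (4), (6) and (11),

$$\mathbb P[f_j(X)\le h]\lesssim h\qquad(h>0).\tag{12}$$

Since $\omega_j\lesssim u_{w_j}$, it follows that $\mathbb E\theta_j(X)\gtrsim1$.

Let $v_j$ attain the maximum $\alpha_j=[\ell]_j$, and put

$$Z(x)=\sum_j\alpha_j\theta_j(x)v_j,\qquad Y=\langle X,Z(X)\rangle-\operatorname{div}Z(X).$$

The field $Z$ is bounded, Lipschitz and supported in $C$. So Gaussian integration by parts on $\mathbb R^n$ applies (cf. [13, Section 1.3]), and all integrals may be divided by $\gamma(C)$. One obtains $\mathbb EY=0$ and

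$$\mathbb E[\langle\ell,X\rangle Y]=\mathbb E\langle\ell,Z\rangle\gtrsim\sum_j\alpha_j^2,\tag{13}$$

$$\mathbb EY^2=\mathbb E\|Z\|^2+\sum_{j,k}\alpha_j\alpha_k\,\mathbb E\big[\partial_{v_k}\theta_j\;\partial_{v_j}\theta_k\big].\tag{14}$$

Since $\sum_j\omega_j\lesssim1$ and $d\int_0^\pi\omega_j\lesssim1$, formula (1) gives $\|Z\|^2\lesssim\sum_j\alpha_j^2$.

Up to a null set, the product of derivatives in (14) vanishes unless $\theta_j,\theta_k\in(0,1)$. In that case, let $s_j,s_k$ be points where the two minima are attained. Almost surely $\nabla\theta_j=a(s_j)/\omega_j(s_j)$, and likewise for $k$. Hence

$$|\partial_{v_k}\theta_j\;\partial_{v_j}\theta_k|\le\frac{\omega_k(s_j)}{\omega_j(s_j)}\cdot\frac{\omega_j(s_k)}{\omega_k(s_k)}\le\frac{\theta_j}{\theta_k}\cdot\frac{\theta_k}{\theta_j}=1 .\tag{15}$$

Put $D=1+d|w_j-w_k|\asymp1+|j-k|$, and distinguish two cases.

- Both $1+d|s_j-w_j|$ and $1+d|s_k-w_k|$ are at most $D^{1/3}$. By (2), each quotient of weights in (15) is then at most $D^{-2}$.
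- One of them, say the first, exceeds $D^{1/3}$. Since $\theta_j<1$, one has $f_j(X)\lesssim q(s_j-w_j)^2\le D^{-4/3}$. By (12), this has probability $\lesssim D^{-4/3}$.

So the last expectation in (14) is $O((1+|j-k|)^{-4/3})$. This bound is summable in $j-k$, and therefore $\mathbb EY^2\lesssim\sum_j\alpha_j^2$. The Cauchy–Schwarz inequality in (13), together with $\mathbb EY=0$, completes the proof. ∎

We next decompose $\sigma$ according to the position of the zero. For $w\in T$, let

$$W_w=\{x:x(w)=x'(w)=0\},\qquad F_w=C\cap W_w,$$

and define a measure on $F_w$ by

$$d\nu_w=\frac{\varphi\;d\operatorname{vol}_{n-2}}{\gamma(C)\,\|a(w)\wedge a'(w)\|}.$$

Its total mass is the density of $(X(w),X'(w))$ at the origin. Since $z_w^2\in F_w$, points in the relative interior of $F_w$ have no other zero. For a Borel set $S$ of smooth boundary points with zero in $T$, one has the Rice-type formula

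$$\sigma(S)=\int_T\int_{S\cap F_w}x''(w)\,d\nu_w(x)\,dw.\tag{16}$$

To verify it, let a point $x\in W_w$ move with $w$. Its velocity $\dot x$ satisfies $\langle a,\dot x\rangle=0$ and $\langle a',\dot x\rangle=-x''(w)$. So the component of $\dot x$ orthogonal to $W_w$ has length $|x''(w)|\,\|a\|/\|a\wedge a'\|$. The area formula now gives (16).

**Lemma 6.2.** *Let $\ell\ne0$, $\tau>0$ and $\beta_j=\langle\ell,b_j\rangle$. Then*

$$\sum_{j:\ \beta_j>0}\sigma\{x\in\Gamma_j:|\langle\ell,x\rangle|\le\tau\beta_j\}\lesssim\sqrt\tau+\tau\sqrt d .$$

*Proof.* Denote the $j$-th term by $m_j$, and fix $w\in I_j$. Choose $\ell^w\in\ell+\operatorname{span}\{a(w),a'(w)\}$ so that the standard deviation of $\langle\ell^w,X\rangle$ is least, and call this least value $\Delta(w)$. The vectors $\ell$ and $\ell^w$ define the same functional on $W_w$. By Lemma 6.1,

$$\sum_k[\ell^w]_k^2\lesssim\Delta(w)^2.\tag{17}$$

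Apply Lemma 4.3 to the Dirac measure at $w$ and use (11). The covariance determinant of $(X(w),X'(w)/d)$ is then $\gtrsim1$. Adding the third coordinate $\langle\ell,X\rangle$ multiplies this determinant by $\Delta(w)^2$. Proposition 2.2(b), in dimensions two and three, gives

$$d\cdot\nu_w\{x:|\langle\ell,x\rangle|\le\tau\beta_j\}\lesssim\min\{1,\tau\beta_j/\Delta(w)\},$$

where the right-hand side is $1$ if $\Delta(w)=0$. By (11) and (16),

$$m_j\lesssim d\int_{I_j}\min\{1,\tau\beta_j/\Delta(w)\}\,dw.\tag{18}$$

We bound $\Delta(w)$ from below in two ways.

*First bound.* Let $\zeta=z_{w_j}(w)$, so that $|\zeta|\le1$ and $|d\zeta/dw|\asymp d$. The polynomial $v=b_j(z_{w_j}-\zeta)^2$ belongs to $W_w$, and $|v|\lesssim\omega_j$ by (8). Moreover, $\langle\ell,v\rangle=\beta_j\Psi_j(\zeta)$, where $\Psi_j$ is a monic quadratic polynomial. So (17) gives $\Delta(w)\gtrsim\beta_j|\Psi_j(\zeta)|$. The set $\{|\Psi_j|\le h\}$ has length at most $4\sqrt h$. Hence

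$$m_j\lesssim\int_{\mathbb R}\min\{1,\tau/|\Psi_j(\zeta)|\}\,d\zeta\le\int_0^14\sqrt{\tau/h}\,dh=8\sqrt\tau.\tag{19}$$

*Second bound.* Let $|v|\le\omega_k$ on $[0,\pi]$. By (2) and (3), $|v(w)|+|v'(w)|/d\lesssim\omega_k(w)$. Put

$$v^\circ=v(w)\,b_w-\frac{v'(w)}{d\sin w}\,b_wz_w .$$

Then $v-v^\circ\in W_w$. By (8) and (2), $|v^\circ|\lesssim\omega_k(w)\,\omega_j\lesssim\omega_k$. Writing $\langle\ell,v\rangle=\langle\ell^w,v-v^\circ\rangle+\langle\ell,v^\circ\rangle$, we obtain

$$[\ell]_k\lesssim[\ell^w]_k+\omega_k(w)[\ell]_j .$$

Put $\Lambda=(\sum_k[\ell]_k^2)^{1/2}$. Summing squares over $k$ and using (17) gives

$$\Lambda\le c_2\big(\Delta(w)+[\ell]_j\big)$$

with an absolute constant $c_2$.

At most $4c_2^2$ indices satisfy $[\ell]_j>\Lambda/(2c_2)$. By (19), they contribute $O(\sqrt\tau)$ in total. For every other index, $\Delta\gtrsim\Lambda$ on $I_j$. Since $\beta_j\lesssim[\ell]_j$, formula (18) then gives $m_j\lesssim\tau[\ell]_j/\Lambda$. These terms sum to $O(\tau\sqrt d)$ by the Cauchy–Schwarz inequality. ∎

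One more estimate is needed to avoid counting the same error many times. By (8), there is an absolute $r_1$ such that $b_w(s)\le1/2$ whenever $s\in[0,\pi]$ and $|s-w|\ge r_1/d$. Call $x\in\Gamma$ *$\tau$-isolated* if $x(s)>3\tau$ for all $s\in[0,\pi]$ with $|s-w(x)|\ge r_1/d$.

**Lemma 6.3.** *The points of $\Gamma$ that are not $\tau$-isolated have $\sigma$-measure $\lesssim\tau d^2$.*

*Proof.* Fix $w\in T$ and let

$$f(x)=\min\{x(s):s\in[0,\pi],\ |s-w|\ge r_1/d\}.$$

If there is no such $s$, this value of $w$ contributes nothing. Otherwise, apply Lemma 2.3 on $W_w$, with $\psi(x)=x''(w)1_{F_w}(x)$ and $v=2(\mathbf 1-b_w)\in F_w$. Let $X_w$ be the corresponding random vector.

The weight $\psi$ is homogeneous of degree one and $\dim W_w=d-1$, so $\mathbb E\|X_w\|^2=d$. Also $\|v\|\le2\sqrt d$. Since $f(X_w)\ge0$, formula (4) gives $\mathbb P[f(X_w)\le3\tau]\le6\tau d$. By (16), the measure in question is at most $6\tau d\,\sigma(\partial C)$. Proposition 4.2(b) finishes the proof. ∎

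*Proof of Theorem 1.3.* Put $\tau=c_3\min\{1/d,\ d^2/N^2\}$, with $c_3\le1$ a small absolute constant. Call $x\in\Gamma_j$ *matched* if

$$x+\tau b_j\in P\quad\text{and}\quad x-\tau b_j\notin P .$$

For such a point, one of the normals $\ell$ of $P$ satisfies $-\tau\beta_j\le\langle\ell,x\rangle<\tau\beta_j$. In particular, $\beta_j>0$. Since $\tau\le1/d$, Lemma 6.2 bounds the measure of the matched points by $O(N\sqrt\tau)=O(\sqrt{c_3}\,d)$.

By Lemma 6.3, the points that are not $\tau$-isolated have measure $O(c_3d)$. For small $c_3$, the set $\Gamma'$ of $\tau$-isolated unmatched points therefore satisfies $\sigma(\Gamma')\ge c_0d/2$.

Let $x\in\Gamma'\cap\Gamma_j$. One has $x+hb_j\in C$ exactly when $h\ge0$. We claim that

$$\{h\in[-\tau,2\tau]:x+hb_j\in P\,\triangle\,C\}\quad\text{has length at least }\tau.\tag{20}$$

If $x+\tau b_j\notin P$, then by convexity $P$ misses all the points with $h\in[0,\tau]$, or all those with $h\in[\tau,2\tau]$. If $x+\tau b_j\in P$, then $x-\tau b_j\in P$ because $x$ is unmatched. In that case $P$ contains all the points with $h\in[-\tau,0)$. This proves (20).

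For each $j$, consider the map $(x,h)\mapsto x+hb_j$ on $(\Gamma'\cap\Gamma_j)\times[-\tau,2\tau]$. It has three properties.

- It is injective, because $x$ is the point where the line enters $C$. By (9), its Jacobian is $b_j(w(x))/\|\ell_x\|\ge1/(2\|\ell_x\|)$.
- One has $\varphi(x+hb_j)\gtrsim\varphi(x)$. Indeed, (8) and (11) give $\|b_j\|\lesssim1$ and $0\le\langle x,b_j\rangle\lesssim1$.
- Each point lies in the images of only $O(1)$ of these maps. Indeed, $x+hb_j=\tilde x+\tilde hb_k$ implies $x(w(\tilde x))\le3\tau$. Isolation gives $|w(x)-w(\tilde x)|<r_1/d$, so $|j-k|\lesssim1$.

The area formula and (20) now yield

$$\frac{\gamma(P\,\triangle\,C)}{\gamma(C)}\gtrsim\tau\,\sigma(\Gamma')\gtrsim\min\{1,d^3/N^2\}.\qquad∎$$

*Proof of Theorem 1.2(a) for $d<d_0$.* Here $d^3/N^2\le d<d_0$. Since $P\supset C$, Theorem 1.3 gives

$$\log\frac{\varrho(P)}{\varrho(C)}=\log(1+\operatorname{err}(P))\gtrsim d^3/N^2.\qquad∎$$

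*Proof of Corollary 1.4.* Take $\varepsilon_0<1$ smaller than the constant of Theorem 1.3. Then $\operatorname{err}(P)\le\varepsilon$ forces $N\gtrsim d^{3/2}\varepsilon^{-1/2}$.

Conversely, let $N$ be a sufficiently large absolute multiple of $d^{3/2}\varepsilon^{-1/2}$, rounded up. By Proposition 3.1, both $P_N^{\rm reg}\supset C$ and $M(P_N^{\rm reg})\subset C$ have relative error at most $\varepsilon$. Both cones belong to $\mathcal P_{N+1}$. ∎

## 7 By way of summary

Table 1 collects the two-sided estimates. All of them hold for every $d\ge2$, with absolute constants.

| Competitors in $\mathcal P_{N+1}$ | Quantity minimized | Range | Order of the infimum | Order attained by |
|---|---|---|---|---|
| $P\supset C$ | $\log(\varrho(P)/\varrho(C))$ | $N\ge d$ | $d^3/N^2$ | $P_N^{\rm reg}$ |
| $P\subset C$ | $\operatorname{err}(P)$ | $N\ge2d^{3/2}$ | $d^3/N^2$ | $M(P_N^{\rm reg})$ |
| all $P$ | $\operatorname{err}(P)$ | $N\ge2d^{3/2}$ | $d^3/N^2$ | either cone |

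Table 1 – Best polyhedral approximations of $C_{d+1}$ in volume.

Thus, at any relative error $\varepsilon\le\varepsilon_0$, the number of constraints used by the mesh method of [9] can be reduced by at most a constant factor. This remains so if one moves the frequencies, combines them, or uses inequalities that cut into $C_{d+1}$.

We have not determined the best constants. The lower bounds count half-spaces in $\mathbb R^{d+1}$, so they do not cover linear descriptions with auxiliary variables.
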